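# Diffusion Models without Discretization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the discretization error of diffusion sampling can be removed altogether, without retraining. Let the data distribution be supported in a ball of radius $R$ in $\mathbb R^d$, and let $\sigma^2$ be the early-stopping noise level. Given exact scores, our sampler returns a point whose law is *exactly* the early-stopped target, after

$$O\big(d\log(2dR/\sigma)\big)$$

score evaluations in expectation. No smoothness or log-concavity is assumed. Given inexact scores, its total-variation error is proportional to the $L^2$ score error, with no additive term and no assumption on Jacobians. Given uniformly accurate scores, it is also accurate in $\chi^2$ divergence. For this last guarantee we prove a lower bound of $d-2$ evaluations, so the sampler is optimal up to one logarithmic factor, although about $\sqrt d$ evaluations suffice in total variation. The construction combines a rejection envelope derived from convexity with a deterministic certificate for the spread of the posterior.

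## 1 Introduction

A diffusion model produces a sample by undoing a noising process in many small steps (Ho et al., 2020; Song et al., 2021). Each step calls a pretrained network, so the number of calls determines the cost. The usual guarantees contain two errors. One comes from the network, and the other comes from the sampler and is reduced by spending more calls. This paper asks how many calls are needed to make the second error zero.

### 1.1 Diffusion models and score function evaluations

Let $X_0\sim p_{\mathsf{data}}$, let $(B_t)$ be an independent Brownian motion in $\mathbb R^d$, and put

$$X_t=X_0+B_t,\qquad p_t=\text{density of }X_t,\qquad s_t^\star=\nabla\log p_t .$$

A sampler may evaluate estimates $s_t$ of the scores $s_t^\star$ at points and levels $t\ge\sigma^2$ of its choice. Its target is $p_{\sigma^2}$. We count score evaluations. Real arithmetic and draws from explicit distributions are free.

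### 1.2 Training-free acceleration

Our starting point is the main theorem of Li, Zhou, Wei and Chen (2025). For data with polynomially bounded support, their order-$K$ ODE solver with $T\gtrsim d^2\log^3T$ steps has total-variation (TV) error

$$\widetilde O\Big(d^2(d/T)^K+\sqrt d\,\varepsilon_{\mathsf{score}}+d\,\varepsilon_{\mathsf{Jacobi}}\Big).\tag{1}$$

Here $\varepsilon_{\mathsf{score}}$ and $\varepsilon_{\mathsf{Jacobi}}$ measure the errors in the scores and their Jacobians. The first term equals $\varepsilon$ at $T\approx d^{1+2/K}\varepsilon^{-1/K}$.

Wei and Huang (2026) allowed $K$ to grow logarithmically. Chen et al. (2026a) reduced the dependence on $1/\varepsilon$ to a polylogarithm by first-order rejection sampling. The best bounds we know are those of Chen et al. (2026b) and Wang and Zhang (2026). They reach the $\widetilde\Omega(\sqrt d)$ lower bound of Xun and Price (2026), and they show that nearly $d$ evaluations are needed if the score error is not to be amplified. Each of these samplers leaves an additive error $\varepsilon$, at a cost that diverges as $\varepsilon\to0$.

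### 1.3 Main contributions

Write $L\asymp\log(2dR/\sigma)$. We prove three results.

- **Exact sampling.** With exact scores, $O(dL)$ expected evaluations produce a sample from $p_{\sigma^2}$ with no error.
- **Error due to the scores alone.** With estimated scores, the first and third terms of (1) disappear, and the factor $\sqrt d$ in the second becomes logarithmic or constant.
- **Rare events.** With uniformly accurate scores, the same sampler is accurate in $\chi^2$ divergence. Any sampler with this property needs $d-2$ evaluations, under mild conditions stated in Theorem 3.

| Work | Evaluations | TV error |
|---|---|---|
| Li et al. (2025) | $\widetilde O(d^2+d^{1+2/K}\varepsilon^{-1/K})$ | $\varepsilon+\widetilde O(\sqrt d\,\varepsilon_{\mathsf{score}}+d\,\varepsilon_{\mathsf{Jacobi}})$ |
| Chen et al. (2026a) | $O(d(L+\log\frac1\varepsilon)^3)$ | $\varepsilon+O(\varepsilon_{\mathsf{score}})$ |
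| Chen et al. (2026b), $\theta\in[d^{-1/2},1]$ | $O(\theta d(L+\log\frac1\varepsilon)^6)$ | $\varepsilon+\widetilde O(\varepsilon_{\mathsf{score}}/\sqrt\theta)$ |
| This paper | $O(dL)$ expected | $O(\sqrt L\,\varepsilon_{\mathsf{score}})$ |
| This paper | $O(dL^2)$ expected | $O(\varepsilon_{\mathsf{score}})$ |

The definitions of $\varepsilon_{\mathsf{score}}$ differ somewhat between rows. Our expected counts refer to exact scores, and Theorem 1(b) transfers them to estimated scores in probability.

For inverse-polynomial TV error and very accurate scores, the $\widetilde O(\sqrt d)$ samplers remain cheaper than ours. Our improvement is in the strength of the guarantee. Also, our sampler is stochastic, whereas that of Li et al. is deterministic after initialization.

### 1.4 Other related work

The closest method is that of Chen et al. (2026a). They sample each reverse kernel by rejection, using line integrals of the score, and clip an unbounded estimator, which causes a small bias. We follow their plan of sampling reverse kernels and borrow their circular integration path for initialization. Our proposal, acceptance rule and certificate are different.

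The Poisson test below comes from the exact simulation of diffusions (Beskos et al., 2006); see Chen et al. (2026c) for a recent use. Our reciprocal coin is a Bernoulli factory (Nacu and Peres, 2005) adapted from the random-walk construction of Huber (2016). Lam et al. (2026) use Bernoulli factories to adjust corrector steps at a fixed noise level. Exact sampling of a single Gaussian tilt is also the subject of the preprint arXiv:2612.35381. We have not compared the constructions and claim no priority for that subproblem in isolation.

## 2 Preliminaries

**The forward process.** Li et al. use the process $\sqrt{1-\tau}\,X_{\tau/(1-\tau)}$. Its scores are rescalings of ours, and their target is a rescaling of $p_{\sigma^2}$ with $\sigma$ inverse polynomial. The two settings are therefore interchangeable.

**The reverse kernel.** Fix $t$, $h=\kappa t$ and $x\in\mathbb R^d$. Let $\phi$ be the standard Gaussian density. Given $X_{t+h}=x$, the vector $(X_t-x)/\sqrt h$ has density

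$$\mathcal K(w)=\phi(w)\,\frac{p_t(x+\sqrt h\,w)}{p_{t+h}(x)}\ \propto\ \phi(w)\,e^{F(w)-\kappa\|w\|^2/2},\qquad F(u):=\log\frac{p_t(x+\sqrt h\,u)}{p_t(x)}+\frac{\kappa\|u\|^2}2 .\tag{2}$$

**Convexity and Tweedie's formula.** Write $\mathbb E_{t,z}$ for expectation over $X_0$ given $X_t=z$, and let $\Xi_z=\sqrt h\,(X_0-z)/t$. Expanding the Gaussian kernel gives

$$p_t(z+\sqrt h\,v)=p_t(z)\,e^{-\kappa\|v\|^2/2}\,\mathbb E_{t,z}\,e^{v^\top\Xi_z}.\tag{3}$$

Thus $F(u)=\log\mathbb E_{t,x}e^{u^\top\Xi_x}$ is convex and $F(0)=0$. At $z=x+\sqrt h\,u$,

$$b^\star(u):=\nabla F(u)=\sqrt h\,s_t^\star(z)+\kappa u=\mathbb E_{t,z}\Xi_z+\kappa u,\qquad \nabla^2F(u)=\mathrm{Cov}_{t,z}(\Xi_z).\tag{4}$$

The algorithm uses $b(u):=\sqrt h\,s_t(x+\sqrt h\,u)+\kappa u$, which costs one evaluation.

**Notation.** The symbols $C$, $c$ and $\lesssim$ involve numerical constants only. We write $G$ for a standard Gaussian vector, $\mathbf e_i$ for the coordinate vectors, and $[a]_+=\max\{a,0\}$.

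## 3 Algorithm

We sample each kernel (2) by rejection. The difficulty is that $e^F$ is unbounded and can be large in directions that a few queries do not reveal.

**An envelope from convexity.** We draw the noise first and evaluate the score afterwards:

$$y\sim\mathcal N(0,2I),\qquad w\sim\mathcal N\big(y/2+b(y),\,I/2\big),\qquad \zeta=y-w .$$

The pair $(w,\zeta)$ has density

$$q(w,\zeta)=\phi(w-b(y))\,\phi(\zeta+b(y))=\phi(w)\phi(\zeta)\,e^{(w-\zeta)^\top b(y)-\|b(y)\|^2}.$$

For $r\in[0,1]$ define

$$f_1(r)=y^\top\big(b(y)-b(ry)\big),\quad S_1=f_1(0),\qquad f_2(r)=\zeta^\top\big(b(w+r\zeta)-b(w)\big),\quad S_2=f_2(1).$$

Suppose that $b=b^\star$. Convexity gives $0\le f_i\le S_i$. The integrals $D_i=\int_0^1f_i$ are

$$D_1=y^\top b(y)-F(y),\qquad D_2=F(y)-F(w)-\zeta^\top b(w).$$

Since $w-\zeta-y=-2\zeta$, substitution gives

$$q\,e^{-D_1}=\phi(w)\phi(\zeta)\exp\Big(F(w)-\zeta^\top b(w)+D_2-2S_2-\|b(y)\|^2\Big),\tag{5}$$

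$$q\,e^{-D_1-D_2-\|b(w)\|^2/2}=\phi(w)e^{F(w)}\cdot\phi(\zeta+b(w))\,e^{-W(w,\zeta)},\tag{6}$$

where

$$W(w,\zeta):=2\big[\zeta^\top(b(w+\zeta)-b(w))\big]_++\|b(w+\zeta)\|^2 .$$

The factor multiplying $q$ in (6) is at most one everywhere, so it is a valid acceptance probability. Integrating (6) over $\zeta$ yields $2\phi(w)e^{F(w)}\mathsf p(w)$, with

$$\mathsf p(w):=\tfrac12\,\mathbb E_{\zeta'\sim\mathcal N(-b(w),I)}\,e^{-W(w,\zeta')}.$$

It remains to divide by $\mathsf p(w)$. We can flip a $\mathsf p(w)$-coin with one new evaluation: draw $\zeta'$ and declare heads with probability $\frac12e^{-W(w,\zeta')}$.

**The Poisson test.** The routine $\mathsf{Test}(f,S)$ first replaces $S$ by $[S]_+$ and projects the values of $f$ onto $[0,S]$. It draws a Poisson process of rate $S+2$ on $[0,1]$ and marks each point $r$ with probability $(1+f(r))/(S+2)$. It passes if no point is marked, which has probability $\exp(-1-\int_0^1f)$. With exact scores the projections have no effect.

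**The reciprocal coin.** The routine $\mathsf{Recip}(\lambda)$ has access to a $\mathsf p$-coin. With probability $1/2$ it returns a Bernoulli$(\lambda)$ bit. Otherwise it runs a walk on the integers, started at $1$, in stages $j=1,2,\dots$. Put $\lambda_j=2^{1-2^{1-j}}\lambda$. In stage $j$ it repeats the following.

- Flip the coin. On heads move up. On tails move down with probability $\lambda_j$, and otherwise stay.
- On reaching $0$, return $1$.
- On reaching $4^j$, enter stage $j+1$ with probability $2^{-2^j}$, and otherwise return $0$.

If $\mathsf p\ge2\lambda$, this returns $1$ with probability $\lambda/(2\mathsf p)$, as Lemma 1 shows.

**Certifying the posterior.** Exactness requires a lower bound on $\mathsf p(w)$ that never fails. We derive it from a bound on the posterior second moment. Let $n$ be the number of steps per halving of the noise variance. The routine $\mathsf{Probe}(x,t)$ makes $2d$ evaluations and returns

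$$V=t\Big[\Big(\sum_{i=1}^d(3+|P_i^+|+|P_i^-|)^2\Big)^{1/2}+\sqrt n\,U\Big]^2,\qquad P_i^\pm=\sqrt t\,\mathbf e_i^\top s_t(x\pm\sqrt t\,\mathbf e_i).$$

Here $U$ has density $2\sin^2(\pi u)$ on $[0,1]$. It makes the law of $V$ stable under score errors.

**Algorithm description.** Set

$$L=\lceil\log_2(4nR^2/\sigma^2)\rceil,\quad T=nL,\quad t_k=\sigma^22^{(T-k)/n},\quad\kappa=2^{1/n}-1\le1/n .$$

Then $t_{k-1}=(1+\kappa)t_k$ and $t_T=\sigma^2$.

> **Algorithm 1.**
>
> **Initialization.** Draw $k_0$ uniformly from $\{0,\dots,n-1\}$ and put $t=t_{k_0}$. Draw $w'\sim\phi$ once. Repeat the following trial until it passes, and then set $Y_{k_0}=\sqrt t\,w$.
>
> 1. Draw $w$ with density proportional to $\phi(w)e^{2\|w\|/\sqrt n}$.
> 2. Put $a=2(\|w\|+\|w'\|)/\sqrt n$ and $\gamma_r=\sin(\pi r/2)\,w+\cos(\pi r/2)\,w'$.
> 3. Run $\mathsf{Test}(f,2a)$ with $f(r)=a-\dot\gamma_r^\top\big(\gamma_r+\sqrt t\,s_t(\sqrt t\,\gamma_r)\big)$.
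>
> **Checkpoints.** For $j\in\{k_0,k_0+n,k_0+2n,\dots\}$, compute $V_j=\mathsf{Probe}(Y_j,t_j)$ once $Y_j$ is available.
>
> **Reverse steps.** For $k=k_0+1,\dots,T$, put $x=Y_{k-1}$, $t=t_k$ and $h=\kappa t$. Let $(\bar x,V)=(Y_j,V_j)$ for the last checkpoint $j\le k-n$, or $(\bar x,V)=(0,R^2)$ if there is none. Set
> $$\rho=\rho_k=\frac{\kappa\,(4V+36\|x-\bar x\|^2)}t,\qquad\lambda(w)=e^{-3-18\rho-\kappa\|w\|^2/2}.$$
> Repeat the following trial, abandoning it at its first failure, until all four parts pass. Then set $Y_k=x+\sqrt h\,w$.
>
> 1. Draw $y\sim\mathcal N(0,2I)$ and run $\mathsf{Test}(f_1,S_1)$.
> 2. Draw $w\sim\mathcal N(y/2+b(y),I/2)$ and run $\mathsf{Test}(f_2,S_2)$.
> 3. Pass with probability $\frac12e^{-\|b(w)\|^2/2}$.
> 4. Pass if $\mathsf{Recip}(\lambda(w))$, run with the $\mathsf p(w)$-coin, returns $1$.
>
> **Output** $Y=Y_T$.

The algorithm takes no accuracy parameter. A large value of $\rho$ makes a step slower but leaves its law unchanged.

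## 4 Main theory

### 4.1 Assumptions

**Assumption 1 (target data distribution).** We have $\|X_0\|\le R$ almost surely, where $R\ge\sigma$ is known.

Li et al. make this assumption with $R$ polynomially large. Here $R$ enters only through $L$.

**Assumption 2 (score estimates).** The functions $s_t$ are measurable, and

$$\frac1n\sum_{k=0}^Tt_k\,\mathbb E\big\|s_{t_k}(X_{t_k})-s^\star_{t_k}(X_{t_k})\big\|^2\le\varepsilon_{\mathsf{score}}^2 .$$

Up to a constant, the left side is a Riemann sum for the time-integrated score-matching error. It is measured under the forward marginals, whereas Li et al. measure errors at the iterates of their solver.

We call the estimates *uniformly $\eta$-accurate* if $\sqrt t\,\|s_t(z)-s_t^\star(z)\|\le\eta$ for all $z$ and all $t\ge\sigma^2$. Theorem 1 does not assume this.

### 4.2 Convergence guarantees

Let $N$ be the number of evaluations. Let $(Y^\star,N^\star)$ denote $(Y,N)$ when $s_t=s_t^\star$. A run that does not halt has $Y=\bot$ and $N=\infty$.

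**Theorem 1.** *There is a numerical constant $C_0$ such that, under Assumptions 1 and 2, Algorithm 1 with $n\ge C_0d$ has the following properties.*

*(a) $Y^\star$ has law exactly $p_{\sigma^2}$, and $\mathbb EN^\star\lesssim nL$.*

*(b) The output and the cost are jointly stable:*

$$\mathsf{TV}(p_Y,p_{\sigma^2})\le\mathsf{TV}\big((Y,N),(Y^\star,N^\star)\big)\lesssim\sqrt{1+dL/n}\;\varepsilon_{\mathsf{score}} .$$

*(c) Let $0<\varepsilon<1/2$ and $\ell=\log(T/\varepsilon)$. If $n\ge C_0d\ell$, then $\mathbb P(N^\star>CT\ell^6)\le\varepsilon$.*

The choices $n\asymp d$ and $n\asymp dL$ give the last two rows of the table.

A fixed budget is also available. Take $n\asymp d\log(2dR/(\sigma\varepsilon))$ and stop after $CT\ell^6$ evaluations. By (b) and (c), the TV error is at most $\varepsilon+C\varepsilon_{\mathsf{score}}$, and every run uses at most $d\,\mathrm{polylog}(dR/(\sigma\varepsilon))$ evaluations.

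A small TV error says little about events that are much rarer than that error. The divergence $\chi^2(q\|p)=\int q^2/p-1$ does control them, since Cauchy–Schwarz gives

$$q(E)\le\sqrt{(1+\chi^2(q\|p))\,p(E)}\qquad\text{for every event }E.\tag{7}$$

**Theorem 2.** *Suppose Assumption 1 holds, $n\ge C_0d$, and the estimates are uniformly $\eta$-accurate with $\eta\le c/T$. Then $\chi^2(p_Y\|p_{\sigma^2})\lesssim\eta T$. With probability at least $0.9$, the algorithm makes $O(T)$ evaluations, all at points of norm $O(RT)$.*

**Theorem 3.** *Let $d\ge3$, $0<\eta\le1$, $R\ge\sigma$ and $B\ge6\sigma\sqrt d$, and suppose that*

$$\frac{R^2}{\sigma^2}\ge16\,d\log\frac{R^2B}{\eta\sigma^3}+32 .$$

*Consider any randomized adaptive sampler that achieves $\chi^2(p_Y\|p_{\sigma^2})\le1$ for every distribution satisfying Assumption 1 and all uniformly $\eta$-accurate estimates. Run it on the exact scores of the point mass at $0$. With probability at least $1/2$, it makes at least $d-2$ evaluations or queries a point of norm greater than $B$.*

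For example, let $R/\sigma=d$, let $\eta$ be a small enough inverse polynomial, and confine queries to a large enough polynomial ball. The complexity of $\chi^2$ sampling then lies between $d-2$ and $O(d\log d)$, while $\widetilde O(\sqrt d)$ evaluations suffice in TV. For larger polynomial $R/\sigma$, the lower bound persists with exponentially small $\eta$ and exponentially large $B$. It does not cover samplers that exploit infinitely precise scores.

Theorems 2 and 3 are proved in Appendix A.

## 5 Main analysis

Throughout, $C_0$ is large, so $\kappa d$ is as small a constant as needed.

### 5.1 Additional notation

Put $\Delta_t=s_t-s_t^\star$. The *exact run* is Algorithm 1 with $\Delta_t=0$. A *block* is a maximal set of reverse steps that use the same checkpoint, or no checkpoint. There are at most $L+1$ blocks.

Every evaluation of $b$ lies on a *segment* $(u,v)$, meaning $\{u+rv:0\le r\le1\}$. A trial uses $(0,y)$ in part 1, $(w,\zeta)$ in parts 2 and 3, and one segment $(w,\zeta')$ for each flip in part 4. The last two kinds will be compared with

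$$\Gamma(w,\zeta):=\phi(w)\phi(\zeta)\,e^{F(w-\zeta)} .$$

### 5.2 Preliminary facts

The following lemmas are proved in Appendix B. The first describes the reciprocal coin.

**Lemma 1.** *If $0<2\lambda\le\mathsf p\le1/2$, then $\mathsf{Recip}(\lambda)$ returns $1$ with probability $\lambda/(2\mathsf p)$. Its number of flips has mean $O(1/\lambda)$. For $\ell\ge1$, this number exceeds $C\ell^5/\lambda$ with probability at most $e^{-10\ell}$.*

The next two lemmas hold for every history of the algorithm, however unlikely.

**Lemma 2.** *Suppose the estimates are uniformly $0.1$-accurate. In every reverse step, for all $u\in\mathbb R^d$, $z=x+\sqrt h\,u$ and $0\le\alpha\le8$,*

$$\mathbb E_{t,z}\,e^{\alpha\|\Xi_z\|^2}\le\exp\big(\alpha(\rho+36\kappa^2\|u\|^2)\big).$$

*In particular, $\mathbb E_{t,z}\|\Xi_z\|^2\le\rho+36\kappa^2\|u\|^2$.*

**Lemma 3.** *Under the same hypothesis, $\mathsf p(w)\ge2\lambda(w)$ for all $w$.*

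The certificate is rarely large.

**Lemma 4.** *Suppose the probes use uniformly $0.1$-accurate estimates and that, given $k_0$, $(Y_k)_{k\ge k_0}$ has the law of $(X_{t_k})_{k\ge k_0}$. Let $\bar\rho$ be the maximum of $\rho_k$ over one block. Then*

$$\mathbb E[e^{100m\bar\rho}\mid k_0]\le C^m\qquad\text{for }1\le m\le n/(C_0d).$$

The last lemma is a variant of the classical Hellinger-process bounds (Jacod and Shiryaev, 2003, Chapter V). We use $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$.

**Lemma 5.** *Let $P$ and $Q$ be two laws of a sequence of random draws. Let $H_j$ be the Hellinger distance between their conditional laws of draw $j$, given the same earlier draws. Then*

$$\mathsf{TV}(P,Q)\le18\,\mathbb E_P\Big(\sum_jH_j^2\Big)^{1/2}.$$

### 5.3 Main steps for proving Theorem 1

All expectations in this subsection refer to the exact run.

**Step 1: identifying the output law.** At initialization $t\ge nR^2$. The density of $X_t/\sqrt t$ is $\pi_0=\phi e^{F_0}$, where

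$$F_0(w)=\log\mathbb E\exp\Big(\frac{w^\top X_0}{\sqrt t}-\frac{\|X_0\|^2}{2t}\Big),\qquad\nabla F_0(w)=w+\sqrt t\,s_t^\star(\sqrt t\,w).$$

Hence $\|\nabla F_0\|\le n^{-1/2}$ and $|F_0(w)|\le\|w\|/\sqrt n+1/2$. It follows that $0\le f\le2a$ and $\int f=a-F_0(w)+F_0(w')$. Given $w'$, a trial accepts $w$ with density

$$Z^{-1}e^{-1-2\|w'\|/\sqrt n-F_0(w')}\,\pi_0(w),\qquad Z=\mathbb Ee^{2\|G\|/\sqrt n}\lesssim1 .\tag{8}$$

So $Y_{k_0}\sim p_{t_{k_0}}$.

In a reverse step, (6) shows that parts 1–3 pass with density $e^{-2}\phi(w)e^{F(w)}\mathsf p(w)$ in $w$. By Lemmas 1 and 3, part 4 multiplies this by $\lambda(w)/(2\mathsf p(w))$. A trial therefore accepts $w$ with density

$$\tfrac12e^{-5-18\rho}\,\frac{p_{t+h}(x)}{p_t(x)}\,\mathcal K(w).\tag{9}$$

Conditionally on the entire past, the accepted point has law $\mathcal K$. By the Markov property, given $k_0$ the sequence $(Y_k)$ has the law of $(X_{t_k})$. This proves exactness and makes Lemma 4 available.

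**Step 2: counting evaluations.** By (8), initialization takes $O(e^{3\|w'\|/\sqrt n})$ trials on average. Wald's identity then gives, for every $g\ge0$,

$$\mathbb E\sum_{\text{initial trials}}g(w,w')\lesssim\iint\phi(w)\phi(w')\,e^{3a/2}g(w,w').\tag{10}$$

Since $n\ge d$, we have $\mathbb Ee^{Ca}\lesssim1$ under $\phi\otimes\phi$. Initialization thus costs $O(1)$ evaluations on average. The probes cost at most $2d(L+1)$.

Now condition on the past before a reverse step. Jensen's inequality and (3) give $p_{t+h}(x)/p_t(x)\ge e^{-\kappa d/2}$. By (9), the mean number of trials is

$$2e^{5+18\rho}\,\frac{p_t(x)}{p_{t+h}(x)}\lesssim e^{18\rho}.\tag{11}$$

For $0\le\theta\le1/2$, Gaussian integration and Lemma 2 give

$$\iint\Gamma(w,\zeta)\,e^{\theta(\|w\|^2+\|\zeta\|^2)/2}=(1-\theta)^{-d}\,\mathbb E_{t,x}e^{\|\Xi_x\|^2/(1-\theta)}\le e^{2\theta d+2\rho}.\tag{12}$$

We examine the three kinds of segment in one trial.

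*Part 1.* Convexity gives $y^\top b(y)\le F(2y)-F(y)$ and $F(y)\ge y^\top b(0)$. Thus $S_1\le F(2y)-2y^\top b(0)$, and

$$\mathbb Ee^{S_1}\le\mathbb E_{t,x}\,e^{4\|\Xi_x-\mathbb E_{t,x}\Xi_x\|^2}\le e^{16\rho}.\tag{13}$$

*Part 2.* Convexity also gives $F(w)-\zeta^\top b(w)\le F(w-\zeta)$. Since $D_2\le S_2$, (5) shows that part 2 is reached with density at most $\Gamma e^{-S_2}$ in $(w,\zeta)$. By (12),

$$\mathbb E\big[e^{S_2};\ \text{part 2 is reached}\big]\le e^{2\rho}.\tag{14}$$

*Part 4.* This part is reached with density at most $\phi(w)e^{F(w)}$ and makes $O(1/\lambda(w))$ flips on average. The convexity inequality used for part 2 gives $\phi(w)e^{F(w)}\phi(\zeta'+b(w))\le\Gamma(w,\zeta')$. By Wald's identity, its segments have intensity at most $Ce^{18\rho+\kappa\|w\|^2/2}\Gamma$.

Combining these bounds with (11), for every $g\ge0$ we obtain

$$\mathbb E\Big[\sum_{\text{segments of the step}}g\ \Big|\ \text{past}\Big]\lesssim e^{36\rho}\frac{p_t(x)}{p_{t+h}(x)}\Big(\mathbb E\,g(0,\sqrt2G)+\iint e^{\kappa\|w\|^2/2}\,\Gamma g\Big).\tag{15}$$

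Each segment costs at most two evaluations, plus its Poisson points. By (11)–(15), a step costs $O(e^{38\rho})$ evaluations in conditional expectation. Lemma 4 with $m=1$ gives $\mathbb EN^\star\lesssim T$, which completes (a).

**Step 3: decomposing the TV distance.** Let the *transcript* list every random draw of the algorithm. For a probe it records $V$ but not $U$. For a Gaussian draw it records the resulting point, and for a test it records the marked Poisson process. The output, the query points and $N$ are functions of the transcript that do not involve the scores. It therefore suffices to apply Lemma 5 to the two transcript laws.

We use four elementary bounds on $H^2$.

- For Gaussians with common covariance $I$ or $I/2$, it is at most the squared distance between the means.
- For coins with biases $p,p'\le1/2$, it is at most $2(\sqrt p-\sqrt{p'})^2$.
- For Poisson processes with intensities $\mu,\mu'\ge1$, it is at most $\int(\mu-\mu')^2$. The marked and unmarked points of a test are independent processes of this kind.
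- For $U$ and a translate of it by $\theta$, it is at most $\pi^2\theta^2$. Indeed, the derivative of the square root of its density has $L^2$ norm $\pi$.

The map $(S,v)\mapsto e^{-[S]_+-\|v\|^2/2}$ is Lipschitz, as are the projections in $\mathsf{Test}$. So the draws attached to a segment $(u,v)$ contribute at most a constant times

$$\mathcal E(u,v):=h\int\Big(\|\Delta_t(z_r)\|^2+\big(v^\top\Delta_t(z_r)\big)^2\Big)\,\nu(\mathrm dr),\qquad z_r=x+\sqrt h\,(u+rv).$$

Here $\nu$ is Lebesgue measure on $[0,1]$ plus unit masses at $0$ and $1$. The draw of $w$ is attached to $(0,y)$.

Split $\sum_jH_j^2=A_{\mathsf{init}}+A_{\mathsf{probe}}+\sum_kA_k$, where $A_k$ comes from reverse step $k$. We treat the three parts separately. For nonnegative $\alpha_j$ and positive random weights $\omega_j$, Cauchy–Schwarz gives

$$\mathbb E\Big(\sum_j\alpha_j\Big)^{1/2}\le\Big(\mathbb E\max_j\omega_j\Big)^{1/2}\Big(\mathbb E\sum_j\alpha_j/\omega_j\Big)^{1/2}.\tag{16}$$

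**Step 4: bounding the contribution of the reverse steps.** Condition on $k_0$. We claim that

$$\mathbb E\big[e^{-40\rho_k}A_k\big]\lesssim\kappa t_k\,\mathbb E\|\Delta_{t_k}(X_{t_k})\|^2 .\tag{17}$$

Define

$$M(z)=\mathbb E_{t,z}e^{4\|\Xi_z\|^2},\qquad\Psi(z,v)=\frac{h\,\big(\|\Delta_t(z)\|^2+(v^\top\Delta_t(z))^2\big)}{M(z)}.$$

Lemma 2 gives $M(z_r)\le e^{4\rho+\kappa\|u+rv\|^2}$. Hence

$$\mathcal E(u,v)\le e^{4\rho}\int e^{\kappa\|u+rv\|^2}\,\Psi(z_r,v)\,\nu(\mathrm dr).$$

Insert this into (15) and divide by $e^{40\rho}$. The resulting bound depends on the past only through $x$. Since $x\sim p_{t+h}$, taking expectations cancels the denominator in (15) and leaves an integral against $p_t(x)\,\mathrm dx$.

Fix $r$ and change variables from $x$ to $z=z_r$. For a segment $(0,\sqrt2v)$ we have $p_t(x)=p_t(z-\sqrt2\,r\sqrt h\,v)$. For a segment $(w,\zeta)$, the definition of $F$ gives

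$$p_t(x)\,e^{F(w-\zeta)}=p_t\big(z-(1+r)\sqrt h\,\zeta\big)\,e^{\kappa\|w-\zeta\|^2/2}.$$

In the second case, the exponential weights multiply to at most $e^{4\kappa(\|w\|^2+\|\zeta\|^2)}$, and the integral over $w$ is $O(1)$. Both contributions are therefore at most a constant times

$$\sup_{0\le\alpha\le2}\int\mathbb E_G\Big[e^{4\kappa\|G\|^2}\,p_t(z-\alpha\sqrt h\,G)\,\Psi(z,G)\Big]\mathrm dz .\tag{18}$$

By (3), $p_t(z-\alpha\sqrt h\,G)\le p_t(z)\,\mathbb E_{t,z}e^{-\alpha G^\top\Xi_z}$. For fixed $z$ and $\Xi_z$, the $L^2$ norms in $G$ satisfy

$$\big\|e^{-\alpha G^\top\Xi_z}\big\|_{L^2}\le e^{4\|\Xi_z\|^2},\qquad\big\|e^{4\kappa\|G\|^2}\Psi(z,G)\big\|_{L^2}\lesssim\frac{h\|\Delta_t(z)\|^2}{M(z)} .$$

Apply Cauchy–Schwarz and then $\mathbb E_{t,z}$. The factor $M(z)$ cancels, so (18) is $O(h\int p_t\|\Delta_t\|^2)$. This proves (17).

Lemma 4 with $m=n/(C_0d)$ gives

$$\mathbb E\max_ke^{40\rho_k}\le\big((L+1)C^m\big)^{1/m}\lesssim1+L/m\lesssim1+dL/n .$$

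By (16), (17) and $\kappa\le1/n$,

$$\mathbb E\Big(\sum_kA_k\Big)^{1/2}\lesssim\sqrt{1+dL/n}\;\varepsilon_{\mathsf{score}}.\tag{19}$$

**Step 5: bounding the contribution of the probes and the initialization.** Put $z_i^\pm=x\pm\sqrt t\,\mathbf e_i$. By the triangle inequality for the Euclidean norm, one probe contributes

$$H^2\lesssim\frac tn\sum_{i,\pm}\big(\mathbf e_i^\top\Delta_t(z_i^\pm)\big)^2 .$$

Give each summand the weight $\omega=p_t(x)/p_t(z_i^\pm)$. This is the density ratio between the law of $z_i^\pm$ and $p_t$. Data processing for $\chi^2$, applied to two Gaussians one standard deviation apart, gives

$$\mathbb E\,\omega=\int\frac{p_t(z\mp\sqrt t\,\mathbf e_i)^2}{p_t(z)}\,\mathrm dz\le e .\tag{20}$$

Thus $\mathbb E\max\omega\le\mathbb E\sum\omega\lesssim dL$. After division by the weights, the summands of one probe have total mean $\frac{2t}n\mathbb E\|\Delta_t(X_t)\|^2$. Each level is a checkpoint with probability at most $1/n$. So (16) gives

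$$\mathbb E\sqrt{A_{\mathsf{probe}}}\lesssim\sqrt{dL/n}\;\varepsilon_{\mathsf{score}}.\tag{21}$$

An initial trial contributes $H^2\lesssim t\int_0^1(\dot\gamma_r^\top\Delta_t(\sqrt t\,\gamma_r))^2\,\mathrm dr$. Give it the weight $e^{2a}$. By (10), these weights have total mean $O(1)$.

Under $\phi\otimes\phi$, the vectors $\gamma_r$ and $\frac2\pi\dot\gamma_r$ are independent standard Gaussians. Moreover $a/2\ge\|\gamma_r\|/\sqrt n$, and $\phi(\gamma)e^{-\|\gamma\|/\sqrt n}\lesssim\pi_0(\gamma)$ by Step 1. Hence (10) gives

$$\mathbb E\Big[\sum_{\text{initial trials}}e^{-2a}H^2\ \Big|\ k_0\Big]\lesssim t_{k_0}\,\mathbb E\|\Delta_{t_{k_0}}(X_{t_{k_0}})\|^2 .$$

Averaging over $k_0$ and using (16), we get $\mathbb E\sqrt{A_{\mathsf{init}}}\lesssim\varepsilon_{\mathsf{score}}$. Together with (19), (21) and Lemma 5, this proves (b), and in fact the same bound for the full transcripts.

**Step 6: bounding the tail of the cost.** Let $n\ge C_0d\ell$. Each of the following statements fails with probability at most $e^{-10\ell}$ per block, step or trial, when the preceding ones hold.

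- We have $\bar\rho\lesssim1$, by Lemma 4 with $m=\ell$.
- A step uses $O(\ell)$ trials, by (11).
- A trial has $S_1\lesssim\ell$ by (13). If it reaches part 2, it has $S_2\lesssim\ell$ and $\|w\|^2\lesssim d+\ell$, by (14) and by (12) with $\theta=1/2$.
- Its tests use $O(\ell)$ points. Since $\lambda(w)\gtrsim1$, part 4 uses $O(\ell^5)$ flips, by Lemma 1.

In the same way, Gaussian tails give $a\lesssim1$ at initialization, which then uses $O(\ell)$ trials of $O(\ell)$ points. A union bound over $O(T\ell)$ events proves (c). ∎

## 6 Discussion and future directions

We have shown that $O(d\log(2dR/\sigma))$ expected score evaluations remove the sampler's own error for every boundedly supported distribution. With estimated scores, the remaining error is proportional to the score-matching error. For $\chi^2$ accuracy, linear dependence on $d$ is necessary.

Three questions remain open. The first is whether exact sampling needs $\Omega(d)$ evaluations when scores are available to infinite precision. The second is whether bounded support can be replaced by a second-moment bound, the main obstacle being exact initialization. The third is whether the logarithmic gap between Theorems 2 and 3 can be closed.

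## A Proofs of Theorems 2 and 3

### A.1 Proof of Theorem 2

Lemmas 2 and 3 apply, so part 4 still passes with probability $\lambda(w)/(2\mathsf p(w))$. Let $D_1$ and $D_2$ now denote the integrals of the projected functions in the two tests. The logarithm of the left side of (6) divided by its right side is

$$\mathsf{err}=(w-\zeta)^\top b(y)+\zeta^\top b(w)+2[S_2]_+-D_1-D_2-F(w).$$

This vanishes when $b=b^\star$. Since $\|b-b^\star\|\le\eta\sqrt\kappa$, we get $|\mathsf{err}|\lesssim\eta\sqrt\kappa\,(\|w\|+\|\zeta\|)$.

The accepted density is therefore proportional to $\mathcal K(w)g(w)$. Here $g(w)$ is the mean of $e^{\mathsf{err}}$ under the probability density $\phi(\zeta+b(w))e^{-W}/(2\mathsf p(w))$ in $\zeta$. Under that density, $W\ge0$ and $\mathbb Ee^{\|G\|}\le e^{\sqrt d+1/2}$ give

$$\log\mathbb Ee^{\|\zeta\|}\le\|b(w)\|+\sqrt d+\tfrac12+\log\frac1{2\mathsf p(w)}\lesssim\sqrt d+\rho+\kappa\|w\|^2 ,$$

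where we used Lemma 3 and (22) below. Jensen's inequality now yields $|\log g(w)|\lesssim\eta(1+\rho+\kappa\|w\|^2)$.

Next, $\mathcal K\lesssim\phi e^F$, so Lemma 2 gives $\int\mathcal K\,e^{\kappa\|w\|^2}\lesssim e^\rho$. Hence $\kappa\int\mathcal K\|w\|^2\lesssim1+\rho$ and $\int\mathcal Kg\ge e^{-C\eta(1+\rho)}$. The normalized kernel is thus at most

$$\mathcal K(w)\exp\big(C\eta(1+\rho+\kappa\|w\|^2)\big).$$

At initialization, $\int f$ changes by at most $2\eta(\|w\|+\|w'\|)$. Given $w'$, the normalized density is therefore at most $\pi_0(w)\exp(C\eta(\sqrt d+\|w\|+\|w'\|))$.

Compare the algorithm with a hybrid that uses the estimated scores in the probes but draws from $\pi_0$ and $\mathcal K$ exactly. The hybrid has output law $p_{\sigma^2}$. The likelihood ratio of $(k_0,w',(Y_k),(V_j))$ is at most $e^{C\eta\Sigma}$, where

$$\Sigma=\sqrt d+\frac{\|Y_{k_0}\|}{\sqrt{t_{k_0}}}+\|w'\|+\sum_k\big(1+\rho_k+\kappa\|w_k\|^2\big),\qquad w_k=\frac{Y_k-Y_{k-1}}{\sqrt{\kappa t_k}} .$$

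Under the hybrid, each $w_k$ is standard Gaussian and Lemma 4 applies. Convexity of the exponential gives $\mathbb Ee^{\Sigma/(2T)}\lesssim1$. For $\eta\le c/T$, data processing and Jensen's inequality give

$$1+\chi^2(p_Y\|p_{\sigma^2})\le\mathbb Ee^{2C\eta\Sigma}\le e^{C'\eta T}.$$

For the last assertion, consider first the exact run. There $\mathbb EN^\star\lesssim T$ and $\mathbb E\max_k\|Y_k\|^2\lesssim dt_0$. By (10), the sum of $a$ over the initial trials has mean $O(1)$. By (12), (15) and Lemma 4, the sum of $\kappa(\|u\|^2+\|v\|^2)$ over all segments has mean $O(T)$.

By Markov's inequality, with probability at least $0.95$ there are $O(T)$ queries, all of norm $O(\sqrt{t_0T})=O(RT)$. Finally, we may take $\varepsilon_{\mathsf{score}}=\eta\sqrt{L+1}$, so the two transcript laws differ by $O(L\eta)\le0.05$ in TV. ∎

### A.2 Proof of Theorem 3

Put $\theta=\eta\sigma^3/(R^2B)<1$. For a unit vector $u$, let the data be uniform on $\{\pm Ru\}$. The score is

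$$s^\star_t(x)=\frac{-x+Ru\tanh(Ru^\top x/t)}t .$$

Define an estimate that equals $-x/t$ on the slab $E_u=\{x:|u^\top x|\le\theta B\}$ and is exact elsewhere. It is uniformly $\eta$-accurate, because $R^2\theta B/t^{3/2}\le\eta$ for $t\ge\sigma^2$.

Since $\theta B\le\sigma\le R/2$, the target gives $E_u$ mass at most $e^{-R^2/(8\sigma^2)}$. By (7), the output on this instance lies in $E_u$ with probability at most $\sqrt2\,e^{-R^2/(16\sigma^2)}$.

Now run the sampler on $-x/t$, the exact score for the point mass at $0$. Let $\mathcal G$ be the event that it makes at most $d-3$ queries, and that these and the output have norm at most $B$. On $\mathcal G$, all these points lie in a subspace of dimension $d-2$. Let $\Pi$ be the projection onto it.

Draw $u$ uniformly from the sphere, independently of the run. Then $\|\Pi u\|^2\sim\mathrm{Beta}(\frac{d-2}2,1)$, so $\|\Pi u\|\le\theta$ with probability $\theta^{d-2}$. When this happens, every query and the output lie in $E_u$. With the same randomness, the run on instance $u$ is then identical. Averaging over $u$ gives

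$$\mathbb P(\mathcal G)\,\theta^{d-2}\le\sqrt2\,e^{-R^2/(16\sigma^2)},\qquad\text{so}\qquad\mathbb P(\mathcal G)\le\sqrt2\,e^{-2}<\tfrac14 .$$

For the point mass, (7) and Markov's inequality give $\mathbb P(\|Y\|>B)\le\sqrt{2\sigma^2d/B^2}<\frac14$. Outside these two events, the conclusion of the theorem holds. ∎

## B Proofs of technical lemmas

### B.1 Proof of Lemma 1

Each flip moves the walk with probability at least $\lambda$. A nearest-neighbour walk $J$ on $\{0,\dots,K\}$ with constant bias reaches an endpoint within $K^2$ moves on average. To see this, note that $J^2$ or $(K-J)^2$, according to the sign of the bias, gains at least $1$ per move in expectation.

Stage $j$ therefore takes at most $16^j/\lambda$ flips on average, from any starting point. Stage $j+1$ is entered with probability at most $2^{-2^j}$. Summing over $j$ gives the bound on the mean, and in particular termination.

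For the tail, except with probability $2^{-20\ell}$ only stages with $2^j\le40\ell$ occur. By Markov's inequality and the Markov property, each of these lasts more than $C\ell\,16^j/\lambda$ flips with probability at most $e^{-20\ell}$. A union bound gives the claim.

In stage $j$, the odds of a down move against an up move are $o_j=\lambda_j(1-\mathsf p)/\mathsf p\le1$. So $o_j^{\,J}$ is a martingale within the stage. Set it to zero when the routine returns $0$. It remains a martingale at a change of stage, because $(o_j/o_{j+1})^{4^j}=2^{-2^j}$.

This martingale lies in $[0,1]$, and its final value is the returned bit. The walk thus returns $1$ with probability $o_1$. The routine returns $1$ with probability $(\lambda+o_1)/2=\lambda/(2\mathsf p)$. ∎

### B.2 Proof of Lemma 2

**The probe bounds the second moment.** Consider $\mathsf{Probe}(\bar x,\bar t)$. Let $\xi=\mathbf e_i^\top(X_0-\bar x)/\sqrt{\bar t}$ and $\Lambda(r)=\log\mathbb E_{\bar t,\bar x}e^{r\xi}$. Moving $\bar x$ by $r\sqrt{\bar t}\,\mathbf e_i$ tilts the posterior by $e^{r\xi}$. Tweedie's formula therefore gives

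$$\Lambda'(r)=r+\sqrt{\bar t}\,\mathbf e_i^\top s^\star_{\bar t}\big(\bar x+r\sqrt{\bar t}\,\mathbf e_i\big).$$

By convexity, $\Lambda(\pm1)\le\pm\Lambda'(\pm1)\le1.1+|P_i^\pm|$. The function $(1+\log y)^2$ is concave on $[1,\infty)$, so

$$\mathbb E_{\bar t,\bar x}\,\xi^2\le\big(1+\log\mathbb E_{\bar t,\bar x}e^{|\xi|}\big)^2\le\big(2.1+\log2+|P_i^+|+|P_i^-|\big)^2 .$$

Write $\bar{\mathbb E}=\mathbb E_{\bar t,\bar x}$. Summing over $i$ gives $\bar{\mathbb E}\|X_0-\bar x\|^2\le V$. When there is no checkpoint, the same bound holds with $\bar t=\infty$ and $\bar{\mathbb E}$ the expectation under $p_{\mathsf{data}}$.

**Passing to a lower noise level.** The algorithm ensures $\bar t\ge2t$. Define $1/t'=1/t-1/\bar t$, so that $t\le t'\le2t$. Put

$$z'=\bar x+\frac{t'}t(z-\bar x),\qquad Q=\|X_0-z'\|^2 .$$

Completing the square shows that the posterior at $(t,z)$ is the posterior at $(\bar t,\bar x)$ tilted by $e^{-Q/(2t')}$. Let $0\le\beta'\le1/(4t)$ and $\theta=2t'\beta'\le1$. Two applications of Jensen's inequality give

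$$\mathbb E_{t,z}e^{\beta'Q}=\frac{\bar{\mathbb E}\,e^{-(1-\theta)Q/(2t')}}{\bar{\mathbb E}\,e^{-Q/(2t')}}\le\big(\bar{\mathbb E}\,e^{-Q/(2t')}\big)^{-\theta}\le e^{\beta'\bar{\mathbb E}Q}.$$

We have $\bar{\mathbb E}Q\le2V+8\|z-\bar x\|^2$ and $\|X_0-z\|^2\le2Q+2\|z-\bar x\|^2$. For $0\le\beta\le1/(8t)$, it follows that

$$\mathbb E_{t,z}e^{\beta\|X_0-z\|^2}\le\exp\big(\beta(4V+18\|z-\bar x\|^2)\big).$$

Take $\beta=\alpha\kappa/t$ and use $\|z-\bar x\|^2\le2\|x-\bar x\|^2+2h\|u\|^2$. The second-moment bound follows by Jensen's inequality. ∎

### B.3 Proof of Lemma 3

We have $\|b-b^\star\|\le\sqrt\kappa$. By (4) and Lemma 2,

$$\Phi(u):=\operatorname{tr}\nabla^2F(u)+\|b(u)\|^2\le3\rho+111\kappa^2\|u\|^2+3\kappa .\tag{22}$$

Write $\zeta'=G-b(w)$ and $y=w+\zeta'$. Since $b^\star$ is monotone,

$$W(w,\zeta')\le2\zeta'^\top\big(b^\star(y)-b^\star(w)\big)+4\sqrt\kappa\,\|\zeta'\|+\|b(y)\|^2 .$$

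Gaussian integration by parts gives

$$\mathbb E\,\zeta'^\top\big(b^\star(y)-b^\star(w)\big)\le\mathbb E\operatorname{tr}\nabla^2F(y)+\|b(w)\|\big(\mathbb E\|b(y)\|+\|b(w)\|+2\sqrt\kappa\big).$$

Hence

$$\mathbb EW\le2\,\mathbb E\Phi(y)+3\|b(w)\|^2+8\sqrt\kappa\,\|b(w)\|+4\sqrt{\kappa d}.$$

Now use $\mathbb E\|y\|^2\le2\|w\|^2+2\|b(w)\|^2+d$ and $8\sqrt\kappa\|b(w)\|\le\frac12\|b(w)\|^2+32\kappa$. Applying (22) at $y$ and then at $w$, we get

$$\mathbb EW\le6\rho+444\kappa^2\|w\|^2+4\|b(w)\|^2+C\sqrt{\kappa d}\le18\rho+888\kappa^2\|w\|^2+C'\sqrt{\kappa d}.$$

For large $C_0$ this is at most $18\rho+\kappa\|w\|^2/2+1$. By Jensen's inequality, $\mathsf p(w)\ge\frac12e^{-\mathbb EW}\ge\frac{e^2}2\lambda(w)\ge2\lambda(w)$. ∎

### B.4 Proof of Lemma 4

Consider a block with checkpoint $(\bar x,\bar t)$. Its levels satisfy $t_k>\bar t/4$, so

$$\bar\rho\lesssim1+\frac dn(\Theta_1+\Theta_2),\qquad\Theta_1=\frac1{2d}\sum_{i,\pm}(P_i^{\pm,\star})^2,\qquad\Theta_2=\max_k\frac{\|Y_{k-1}-\bar x\|^2}{\bar t\,d}.$$

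Here $P_i^{\pm,\star}$ are the probe values computed with exact scores.

By Tweedie's formula, $\sqrt t\,\mathbf e_i^\top s_t^\star(X_t)$ is a conditional expectation of a standard Gaussian variable. Jensen's inequality gives $\mathbb E\exp\big(t(\mathbf e_i^\top s_t^\star(X_t))^2/4\big)\le\sqrt2$. By (20) and Cauchy–Schwarz, $\mathbb E\exp((P_i^{\pm,\star})^2/8)\le2$. Convexity then gives $\mathbb Ee^{\Theta_1/8}\le2$.

The differences $Y_{k-1}-\bar x$ are distributed as values of a Brownian motion at times at most $\bar t$. Doob's inequality gives $\mathbb Ee^{\Theta_2/8}\le4\,\mathbb Ee^{\|G\|^2/(8d)}\lesssim1$.

In the block without a checkpoint, $t_k\ge t_0/4\ge nR^2$. The same bounds hold there with $\Theta_1=0$ and $\Theta_2=\max_{t\le t_0}\|B_t\|^2/(t_0d)$.

Since $md/n\le1/C_0$, we conclude that $\mathbb Ee^{100m\bar\rho}\le e^{Cm}\,\mathbb Ee^{(\Theta_1+\Theta_2)/16}\le(C')^m$. ∎

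### B.5 Proof of Lemma 5

Let $A=\sum_jH_j^2$. Let $\xi_j$ be the square root of the conditional density ratio of $Q$ to $P$ at draw $j$, and put $Z_m=\prod_{j\le m}\xi_j$. Under $P$,

$$\mathbb E[1-\xi_j\mid\text{past}]=H_j^2/2,\qquad\mathbb E[(1-\xi_j)^2\mid\text{past}]\le H_j^2\le2 .$$

The TV distance on the first $m$ draws equals $\mathbb E[1-Z_m^2]_+$, which is at most $2\,\mathbb E\min\{1,|1-Z_m|\}$.

Let $\tau$ be the first $j$ such that $j=m$, or $|1-Z_j|\ge1$, or $\sum_{i\le j}H_i^2\ge1$. Then

$$\min\{1,|1-Z_m|\}\le|1-Z_\tau|+\sqrt A,\qquad1-Z_\tau=\sum_{j\le\tau}Z_{j-1}(1-\xi_j),$$

and $Z_{j-1}\le2$ in the sum. The compensator of this sum is at most $\min\{A,3\}\le\sqrt{3A}$. Its martingale part $\mathcal M$ has predictable variation $\langle\mathcal M\rangle\le4A$.

Lenglart's inequality (1977) states that $\mathbb E\sup|\mathcal M|\le3\,\mathbb E\langle\mathcal M\rangle^{1/2}$ for a square-integrable martingale started at zero. The TV distance on $m$ draws is therefore at most $2(1+\sqrt3+6)\,\mathbb E\sqrt A$. Letting $m\to\infty$ finishes the proof. ∎
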